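\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\Pc}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\NPC}{\ensuremath{\mathsf{NPC}}}
\newcommand{\ioP}{\ensuremath{\mathsf{io\mbox{-}P}}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\home}{\operatorname{home}}

\begin{document}

\title{Searching for Possible Manipulators Given the Winner: A Classification of Polynomially Bounded Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A group of voters may have manipulated an election if it could have elected someone else with votes that all prefer the current winner to that candidate. Dey, Misra and Narahari defined four problems about detecting such groups: CPM, CPMW, CPMS and CPMSW. They solved all four in polynomial time for plurality and for the scoring rules whose first gap between consecutive scores is the smallest. General scoring rules were left open.

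We show that this class misses one rule, $(1,0,\dots,0,-1)$, and that with this addition it is exactly the class for which all four problems are tractable. The classification assumes polynomially bounded integer scores and lexicographic tie-breaking. If other score vectors occur at a polynomially dense set of lengths, then CPMSW, the search problem with the actual winner given, is \NP-complete. If they occur at infinitely many lengths, then CPMSW is not in \Pc{} unless $\NP\subseteq\ioP$.

We also prove that all four problems are \NP-complete for the Dowdall rule with coalitions of two voters. This settles the open status of CPM and CPMW for general scoring rules. Finally, we give algorithms for CPM and CPMS under a weaker condition on the gaps, and for CPM and CPMW when the number of distinct scores is bounded.
\end{abstract}

\keywords{Computational social choice, scoring rules, manipulation, detection, dichotomy}

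\section{Introduction}

Groups of people and of software agents often reach a decision by ranking the alternatives and applying a voting rule. Many of the rules in use are scoring rules. With $m$ candidates, such a rule fixes numbers $\alpha_1\ge\dots\ge\alpha_m$, gives $\alpha_i$ points for the $i$th position of each vote, and elects a candidate with the largest total. By the Gibbard--Satterthwaite theorem \cite{Gib,Sat}, every unanimous and non-dictatorial rule with at least three candidates sometimes rewards a voter for misreporting her ranking.

An authority that cannot prevent such behavior may still examine the votes afterwards. It does not see the true preferences, but it can ask whether the votes are consistent with a successful manipulation by a given group, or by any small group. This paper studies the scoring rules for which these questions can be answered efficiently.

\subsection{Related Work}

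Bartholdi et al.~\cite{BTT} proposed computational hardness as a protection against manipulation. Davies et al.~\cite{Davies} and Betzler et al.~\cite{BNW} proved that manipulating the Borda rule is \NP-complete for two manipulators.

The detection problems are due to Dey, Misra and Narahari~\cite{DMN}; see also Dey's thesis~\cite{Dey}. They gave polynomial time algorithms for every scoring rule when the coalition is a single voter. For coalitions of any size, they gave algorithms for plurality and for the rules satisfying
\begin{equation}\label{eq:dmn}
\alpha_1-\alpha_2\le\alpha_i-\alpha_{i+1}\qquad\text{for all } i<m,
\end{equation}
which include Borda. They proved no hardness result for a scoring rule and listed the general case as open. We know of no later progress on it.

Classifications of scoring rules exist for other problems. Betzler and Dorn~\cite{BD} introduced pure scoring rules for this purpose, and Hemaspaandra et al.~\cite{HHS} classified them for control by adding voters. The closest work of this kind is by Hemaspaandra and Schnoor~\cite{HS}. They classified pure rules for bribery and for control by deleting voters, and showed that manipulation is in \Pc{} when the number of distinct scores is bounded. The boundary for detection is different from theirs. For instance, bribery is \NP-complete for $3$-approval, which satisfies~\eqref{eq:dmn}.

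\subsection{Motivation}

Condition~\eqref{eq:dmn} is easily violated. It fails for the Dowdall rule $(1,\frac12,\dots,\frac1m)$ and for the Eurovision scores $(12,10,8,7,\dots,1,0,\dots,0)$. It also fails if one adds a single bonus point to first place in the Borda rule. Someone who chooses a rule and intends to audit its outcomes needs to know whether the condition reflects a real obstacle or only the limits of one algorithm.

\subsection{Contributions}

Call a score vector \emph{tame} if it satisfies~\eqref{eq:dmn} or is equivalent to plurality or to the \emph{first-last} vector $(1,0,\dots,0,-1)$. Call it \emph{wild} otherwise. Ties are broken lexicographically throughout. The four problems are defined in Section~\ref{sec:problems}.

\begin{itemize}
\item All four problems are in \Pc{} for the first-last rule [Theorem~\ref{thm:fl}].
\item Our main result classifies all rules with polynomially bounded integer scores, pure or not [Theorem~\ref{thm:main}]. If only finitely many vectors of the rule are wild, all four problems are in \Pc. If the wild lengths are polynomially dense, CPMSW is \NP-complete. If there are infinitely many wild lengths, CPMSW is not in \Pc{} unless $\NP\subseteq\ioP$. For pure rules with boundedly many distinct scores, this is a dichotomy between \Pc{} and \NP-completeness [Corollary~\ref{cor:pure}].
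\item CPM and CPMS are in \Pc{} under a condition strictly weaker than~\eqref{eq:dmn} [Theorem~\ref{thm:balanced}]. CPM and CPMW are in \Pc{} for all rules with boundedly many distinct scores [Theorem~\ref{thm:few}].
\item All four problems are \NP-complete with two voters for a class of convex rules that contains Dowdall [Theorem~\ref{thm:convex}]. So the single-voter algorithm of~\cite{DMN} does not extend to two voters unless $\Pc=\NP$.
\end{itemize}

Table~\ref{tab} summarizes the results. The complete classification is for CPMSW. For each of the other three problems taken alone, our results are partial.

\begin{table}[htbp]
\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}\hline
Scoring rule & CPM & CPMW & CPMS & CPMSW\\\hline\hline
Condition~\eqref{eq:dmn}, plurality \cite{DMN} & \Pc & \Pc & \Pc & \Pc\\\hline
First-last & \Pc & \Pc & \Pc & \Pc\\\hline
Polynomially bounded, wild for all large $m$ & -- & -- & -- & \NPC\\\hline
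$(2,1,0,\dots,0)$, Eurovision & \Pc & \Pc & ? & \NPC\\\hline
$(m,m-2,m-3,\dots,0)$ & \Pc & ? & \Pc & \NPC\\\hline
Dowdall, $(m-2,\dots,1,0,0)$ & \NPC & \NPC & \NPC & \NPC\\\hline
\end{tabular}}
\medskip
\caption{All rows but the first are new. \NPC{} means \NP-complete, `--' means that the answer depends on the rule, and `?' means open.}\label{tab}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problems} states the problems. Section~\ref{sec:results} contains the theorems and their proofs. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:prelim}

An election has a set $\mathcal C$ of $m$ candidates and a set $\mathcal V$ of $n$ voters. Each vote is a linear order on $\mathcal C$. A \emph{score vector} is a rational vector $\alpha$ with $\alpha_1\ge\dots\ge\alpha_m$ and $\alpha_1>\alpha_m$. Vectors that differ by a positive affine map are \emph{equivalent}. We write
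\[
d_i=\alpha_i-\alpha_{i+1},\qquad \delta=\min_i d_i,\qquad H=\alpha_1-\alpha_m,
\]
and call the $d_i$ the \emph{gaps}. Condition~\eqref{eq:dmn} says that $d_1=\delta$.

A \emph{scoring rule} is a family $(\alpha^m)$ with one vector of each length, computable in time polynomial in $m$. It is \emph{polynomially bounded} if its entries are integers of absolute value $m^{O(1)}$. It is \emph{pure} if each $\alpha^m$ arises from $\alpha^{m+1}$ by deleting an entry.

Candidate $z$ receives $v(z)$ points from the vote $v$. Its total in the reported profile is $s(z)$, and its total from the voters outside a set $M$ is $s_M(z)$. The \emph{lead} of $x$ over $z$ in $v$ is $v(x)-v(z)$. One candidate \emph{beats} another if it has a larger total, or the same total and an earlier place in a fixed tie-breaking order. The winner beats everyone else. In our reductions we name the candidates so that $y$ comes first in this order.

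A set of integers is \emph{polynomially dense} if, for some constant $\kappa$, it meets $[j,j^\kappa]$ for all large $j$. A language is in \ioP{} if some polynomial time algorithm decides it correctly on all inputs of infinitely many lengths.

We reduce from two \NP-complete problems.
\begin{itemize}
\item \textbf{3DM} \cite{GJ}: Given disjoint sets $A_1,A_2,A_3$ of size $r$ and a set $\mathcal T\subseteq A_1\times A_2\times A_3$, is there a \emph{perfect matching}, that is, a set of $r$ triples covering all $3r$ elements?
\item \textbf{Permutation Sum} \cite{YHL}: Given integers $X_1,\dots,X_N\in[2,2N]$ with sum $N(N+1)$, are there permutations $\sigma,\tau$ of $\{1,\dots,N\}$ with $\sigma(i)+\tau(i)=X_i$ for all $i$?
\end{itemize}

\section{Problem Formulation}\label{sec:problems}

The following definitions are from~\cite{DMN}. We always write $x$ for the winner of the reported profile.

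\begin{definition}
Let $y\ne x$. A set $M\subseteq\mathcal V$ is a \emph{coalition of possible manipulators against $y$} if its votes can be replaced by votes that all rank $x$ above $y$ so that $y$ wins.
\end{definition}

The replacement votes play the part of the true preferences, and $y$ is called the \emph{actual winner}.

\begin{definition}[CPMW and CPM]
In CPMW, the input is a profile, a set $M$ and a candidate $y$, and the question is whether $M$ is a coalition of possible manipulators against $y$. In CPM, $y$ is not given, and the question is whether this holds for some $y$.
\end{definition}

\begin{definition}[CPMSW and CPMS]
In CPMSW, the input is a profile, a candidate $y$ and an integer $k$, and the question is whether there is a coalition of possible manipulators against $y$ of size at most $k$. In CPMS, $y$ is not given, and the question is whether this holds for some $y$.
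\end{definition}

\subsection{Discussion}

All four problems are in \NP. Trying every $y$ turns an algorithm for CPMW or CPMSW into one for CPM or CPMS, respectively. For a bounded number of candidates all four are in \Pc, since we can enumerate how many votes of each kind are removed and added. We use the following known results.

\begin{proposition}[{\cite[Theorems 1--3 and Corollary 1]{DMN}}]\label{prop:dmn}
For every scoring rule, CPMW with $|M|=1$ is in \Pc. All four problems are in \Pc{} for vectors with $d_1=\delta$ and for plurality.
\end{proposition}

CPMSW resembles bribery, but hardness proofs for bribery do not carry over. The replaced votes cannot put $y$ first. Moreover, $x$ must win the reported profile, so no rival of $y$ starts above $x$. This is why the case $d_1=\delta$ is easy: the coalition may as well rank $x$ and $y$ on top, and then only these two matter. When $d_1>\delta$, an instance can force the coalition to move $x$ and $y$ down, which lets other candidates compete.

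\section{Results}\label{sec:results}

\subsection{The First-Last Rule}

Let $\alpha=(1,0,\dots,0,-1)$ and $m\ge5$. Write $(p,q)$ for a vote with $p$ first and $q$ last. If $p\ne y$ and $q\ne x$, such a vote can rank $x$ above $y$.

For a set $M$ and a candidate $z\ne y$, let $U(z)=s_M(y)$ if $y$ precedes $z$ in the tie-breaking order, and $U(z)=s_M(y)-1$ otherwise. Call $M$ \emph{good} if $s_M(x)\le U(x)$ and all $U(z)$ are nonnegative. Its \emph{excess} is
\[
\ex(M)=\sum_{z\ne y}\max\{0,\,s_M(z)-U(z)\}.
\]

\begin{lemma}\label{lem:fl1}
A set $M$ with $|M|\ge2$ is a coalition of possible manipulators against $y$ if and only if it is good and $\ex(M)\le|M|$.
\end{lemma}

\begin{proof}
Take successful replacement votes. If $y$ is last in one of them, move a candidate other than $x$ from a middle position to the end. This only helps $y$. So we may assume that $y$ gets $0$ from each new vote, and then every $z\ne y$ finishes with at most $U(z)$. The new votes cannot lower $x$, and they contain $|M|$ last places. Hence $s_M(x)\le U(x)$ and $\ex(M)\le|M|$. All scores sum to zero, so $s_M(y)+\sum_zU(z)\ge0$. If some $U(z)$ were negative, no term of this sum would be positive, a contradiction.

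Conversely, let $M$ be good, so that $s_M(y)+\sum_zU(z)\ge0$. As long as some $q$ exceeds $U(q)$, some $p\ne y$ is below $U(p)$, and we add the vote $(p,q)$. Here $q\notin\{x,y\}$. After $\ex(M)$ such votes, $y$ wins. If $\ex(M)=0$, add instead the two votes $(p,q),(q,p)$ for some $p,q\notin\{x,y\}$. To reach exactly $|M|$ votes, repeatedly split a new vote $(p,q)$ into $(p,z),(z,q)$ with $z\notin\{p,q,x,y\}$. This changes no score.
\qed\end{proof}

In the search problem, the excess must be compared with the exact size of $M$, and enlarging $M$ can destroy goodness. The next lemma shows that it suffices to control the parity of $|M|$.

\begin{lemma}\label{lem:fl2}
Suppose that $M$ is good, $2\le|M|\le h$, $|M|\equiv h\pmod2$ and $\ex(M)\le h$. Then there is a coalition of possible manipulators against $y$ of size at most $h$.
\end{lemma}

\begin{proof}
If $\ex(M)\le|M|$, apply Lemma~\ref{lem:fl1}. Otherwise $|M|\le h-2$ and $\ex(M)\ge2$. We add two voters so that $M$ stays good and its excess does not grow. The lemma then follows by repetition.

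Since $U(z)\ge0$, each $z\ne y$ is first in at least $s_M(z)-U(z)$ votes outside $M$. So there are two votes $(p_1,q_1),(p_2,q_2)$ outside $M$ whose first places together account for two units of excess. Note that $p_1,p_2\notin\{x,y\}$.

If $x\notin\{q_1,q_2\}$, or if $x$ is first in no vote outside $M$, add these two voters. Removing their first places lowers the excess by two, and removing their last places raises it by at most two. The score of $x$ is unchanged in the first case and at most $0$ in the second.

Otherwise, say $q_1=x$, and some vote $(x,q)$ lies outside $M$. Add $(p_1,x)$ and $(x,q)$. The net effect is to move one point from $p_1$ to $q$. In all cases $s_M(y)$ does not decrease.
\qed\end{proof}

Hemaspaandra and Schnoor~\cite{HS} treat bribery for this rule by viewing votes as arcs of a flow network. We combine that view with the odd cycle method that El Maalouly et al.~\cite{ESW} use for matchings of prescribed parity.

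\begin{theorem}\label{thm:fl}
CPM, CPMW, CPMS and CPMSW are in \Pc{} for the first-last rule.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:dmn} handles coalitions of size one, and Lemma~\ref{lem:fl1} then solves CPMW. For CPMSW, the two lemmas reduce the task to finding $h\le\min\{k,n\}$ and a set $M$ as in Lemma~\ref{lem:fl2}. Enumerate $h$, two members of $M$, and a value $T=s_M(y)\le n$ for which all $U(z)\ge0$.

Build a network on $\mathcal C\cup\{o,\theta\}$. Candidate $z$ has supply $s(z)$, and $o$ and $\theta$ have supply $0$. The arcs are as follows.
\begin{itemize}
\item Each vote $(p,q)$ gives an arc from $p$ to $q$ of capacity $1$ and cost $1$. The arcs of the two chosen voters have lower bound $1$. All other arcs have cost $0$.
\item The arc $(y,\theta)$ carries exactly $T$. For $z\ne y$, the arc $(z,\theta)$ carries an amount in $[-n,U(z)]$.
\item The arcs $(z,o)$ for $z\notin\{x,y\}$, and the arc $(o,\theta)$, have capacity $h$.
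\end{itemize}
If an integer flow uses the vote arcs of $M$, then its cost is $|M|$, and each $z$ sends a total of $s_M(z)$ to $\theta$ and $o$. So the sets that occur are exactly the good sets that contain the two chosen voters and have $s_M(y)=T$ and $\ex(M)\le h$. It remains to find a cheapest flow whose cost has the parity of $h$, and to compare its cost with $h$.

Compute a minimum cost integer flow $f$, and suppose that its parity is wrong. Every integer flow is $f$ plus a sum of residual cycles, each of nonnegative cost. If the parity changes, one of these cycles has odd cost. So the optimum is $f$ plus a cheapest residual cycle of odd cost, if there is one. A cheapest closed walk of odd cost is found by shortest paths on pairs (node, parity of the cost so far). It contains a cycle of odd cost that is no more expensive.
\qed\end{proof}

\subsection{Wild Scoring Rules}\label{sec:wild}

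We now reduce 3DM to CPMSW for an arbitrary wild integer vector of sufficient length. Fix a 3DM instance in which every element lies in some triple, and put
\[
N=3r+|\mathcal T|+2,\qquad b=N^2.
\]
By adding disjoint triples, we may assume that $r$ exceeds a suitable absolute constant. Let $\alpha$ be a wild integer vector of length $m\ge N^{12}=b^6$, scaled so that its gaps have greatest common divisor $1$. In this subsection, ``polynomial'' means polynomial in $m$ and $H$.

Each construction has the candidates $x$ and $y$, a set $Z$ of $O(b)$ further candidates, and \emph{dummies}. Dummies fill all positions that we do not specify. There are two constructions, depending on whether the middle of $\alpha$ is constant.

\begin{lemma}\label{lem:steep}
If $\alpha_{b+2}>\alpha_{m-b}$, then an equivalent CPMSW instance with vector $\alpha$ can be built in polynomial time.
\end{lemma}

\begin{proof}
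Let $t$ be the least index with $d_t=\delta$, and let $\Delta=\alpha_1-\alpha_{m-b}$. Since $\alpha$ is wild, $t\ge2$ and $\Delta\ge d_1>\delta$. In this proof, ``lead'' means the lead of $x$ over $y$.

\emph{Votes for the triples.} Cut the last $b$ positions into $N$ groups of $N$ consecutive positions. The members of $Z$ will have distinct \emph{home} positions, which are the last $|Z|\le b$ positions. Each triple $g$ gets a vote $v_g$ with $x$ first, $y$ in position $m-b$, and $Z$ at home except as stated below. We also define numbers $e(z)$, which are $0$ unless stated otherwise, and a set $L_a\subseteq Z$ for each element $a$.

Case 1: $\alpha$ is constant on some group. The homes are the last $3r$ positions of that group and all later positions. Each element $a$ has a candidate $u_a$ whose home is in the group, and $e(u_a)=1$. The vote $v_g$ puts the three candidates $u_a$ with $a\in g$ in positions $2,3,4$. Let $L_a$ consist of $u_a$ and all candidates with homes below the group. Put $K=0$ and $\Delta'=\Delta$.

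Case 2: $\alpha$ is constant on no group. The homes are the positions of the last $3r$ groups, one group per element. In the group of $a$, choose positions $i,i+1$ with $d_i>0$. Let $u'_a$ and $u_a$ have homes $i$ and $i+1$, and put $e(u'_a)=-d_i$ and $e(u_a)=d_i$. The vote $v_g$ exchanges $u_a$ and $u'_a$ for each $a\in g$. Let $L_a$ consist of the candidates with home $i+1$ or later. Add $K=H$ \emph{padding} votes with $x$ first, $y$ in the last position of the first group, and $Z$ at home. Their lead $\Delta'$ exceeds $\Delta$.

In both cases let $k=K+r$. Let $v^*$ put $x,y$ in positions $t,t+1$, and $Z$ in home order in the last $|Z|$ remaining positions. Put $\eta(z)=v^*(z)-\alpha_{\home(z)}\ge0$. In Case 1 we have $\delta=0$, and $t+1$ is no later than the second position of the constant group. So $v^*$ leaves $Z$ at home in that case. In both cases, among all votes with $x,y$ in positions $t,t+1$, the vote $v^*$ gives $L_a$ the least total.

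\emph{The other votes.} We add votes of lead less than $\Delta$ so that, with $T=s(x)-k(\alpha_1-\alpha_t)$,
\begin{align}
s(x)-s(y)&=K\Delta'+r\Delta-k\delta,\label{eq:s1}\\
s(z)&=T+e(z)-k\eta(z)&&(z\in Z),\label{eq:s2}\\
s(w)&\le T-kH&&(w\text{ a dummy}).\label{eq:s3}
\end{align}
For \eqref{eq:s1}, add $|\mathcal T|-r$ votes with $y$ first and $x$ in position $m-b$, and $k$ votes with $y,x$ in positions $t,t+1$.

A \emph{round} consists of all rotations of an order of $Z\cup\{x,y\}$ on the first $|Z|+2$ positions. It gives these candidates equal totals, and its leads are at most $\alpha_1-\alpha_{b+2}<\Delta$. We can modify a round in two ways to affect a single $z\in Z$ relative to the rest of $Z\cup\{x,y\}$.
\begin{itemize}
\item Exchanging $z$ with a dummy in one vote lowers $z$ by $\alpha_i-\alpha_j$, for any chosen $i\le|Z|+2<j$.
\item In each vote where $z$ is not first, exchange the first candidate with the dummy in position $m-b$. This raises $z$ by $\Delta$ relative to the rest. The modified votes have lead at most $\alpha_2-\alpha_{m-b}<\Delta$.
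\end{itemize}
The numbers $\alpha_i-\alpha_j$ in the first item include $\Delta$ and have greatest common divisor $1$. So every residue modulo $\Delta$ is a sum of fewer than $\Delta$ of them, and polynomially many modified rounds achieve \eqref{eq:s2}. In an unmodified round, no dummy gains on $x$, and a dummy that is always last loses at least $1$. Polynomially many such rounds achieve \eqref{eq:s3}.

Since $k(\alpha_1-\alpha_t)\ge k>e(z)$ for all $z\in Z$, the reported winner is $x$.

\emph{Correctness.} Let $S$ be a set of $r$ triples. Replace the padding votes and the votes $v_g$, $g\in S$, by copies of $v^*$. Then $x$ and $y$ finish with $T$, the dummies finish with at most $T$, and $z\in Z$ finishes with
\begin{equation}\label{eq:final}
T+e(z)-\sum_{g\in S}\bigl(v_g(z)-\alpha_{\home(z)}\bigr).
\end{equation}
If $S$ is a perfect matching, this is at most $T$, and $y$ wins.

Conversely, suppose that at most $k$ replacements elect $y$. Every new vote has lead at least $\delta$. By \eqref{eq:s1}, the replaced votes must be all the padding votes and the votes of some set $S$ of $r$ triples, and every new vote must have lead exactly $\delta$. In particular, each new vote has $x$ in position $t$ or later.

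Move $x,y$ up to positions $t,t+1$ in each new vote, keeping the order of the others. This preserves the lead, does not lower $y$, and raises no other candidate. So $y$ still wins, now with score $T$. Suppose that an element $a$ lies in no triple of $S$. Summing \eqref{eq:final} over $L_a$, the terms for $S$ cancel. By the minimality of $v^*$, the final total of $L_a$ is at least $|L_a|T+\sum_{z\in L_a}e(z)>|L_a|T$. Then some member of $L_a$ beats $y$, a contradiction. Hence $S$ is a perfect matching.
\qed\end{proof}

For the next two lemmas, suppose that $\alpha_{b+2}=\alpha_{m-b}$, and shift $\alpha$ so that this value is $0$. Then $\alpha_1>\alpha_2\ge0$, the entries have greatest common divisor $1$, at most $b+1$ of them are positive, and at most $b$ are negative. Any member of $Z\cup\{x,y\}$ not mentioned in the description of a vote is placed in a position worth $0$. Put
\[
\rho=-\alpha_m/\alpha_1\ge0,\qquad \pi^*=1+\rho+\rho^2/3.
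\]

Here the lead of $x$ over $y$ may not single out the votes that we want replaced. We therefore also put prices on the other candidates, in the manner of a dual solution to a linear program. The first lemma supplies the combinatorial core. Its gadgets trade few large contributions against many small ones, an idea also used in~\cite{HHS,HS}.

\begin{lemma}\label{lem:gadget}
In polynomial time one can construct a set $Z_0$ of at most $N$ candidates, prices $0<\pi_z<\pi^*$ and integer targets $e(z)$ for $z\in Z_0$, a positive integer $h$, and a list $Q$ of votes with the following properties.
\begin{enumerate}
\item Every $v\in Q$ has $\sum_{z\in Z_0}\pi_zv(z)=\alpha_1$.
\item $\sum_{z\in Z_0}\pi_ze(z)=h\alpha_1$.
\item Some sublist of $Q$ gives exactly $e(z)$ points to every $z\in Z_0$ if and only if there is a perfect matching.
\end{enumerate}
By the first two properties, any such sublist has exactly $h$ votes.
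\end{lemma}

\begin{proof}
Let $Z_0$ consist of the elements and, in Cases 1 and 2, the triples.

\emph{Case 1: $\alpha_2>0$.} Write $\alpha_1/\alpha_2=\mu/\nu$ in lowest terms, so $\mu\ge2$. Let $[p,q]$ be a vote with $p$ first and $q$ second. A triple $g=(a_1,a_2,a_3)$ contributes one vote $[a_1,g]$, $\mu-1$ votes $[a_2,g]$, and $\nu$ votes $[g,a_3]$. The targets are
\[
e(g)=\nu\alpha_1,\quad e(a_1)=\alpha_1,\quad e(a_2)=(\mu-1)\alpha_1,\quad e(a_3)=(\deg a_3-1)\nu\alpha_2,
\]
where $\deg a_3$ is the number of triples containing $a_3$. All prices are $\alpha_1/(\alpha_1+\alpha_2)$, and $h=r\mu+(|\mathcal T|-r)\nu$. Property 1 is immediate. Property 2 follows from $\mu\alpha_2=\nu\alpha_1$.

By coprimality, a sublist meets the target of $g$ exactly when it contains either all $\mu$ votes with $g$ second and none with $g$ first, or the reverse. Call $g$ chosen in the former case. The other targets say that every element lies in exactly one chosen triple.

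\emph{Case 2: $\alpha_2=0$, and some entry $\alpha_j=-\gamma<0$ has $\gamma\ne\alpha_1$.} Write $\alpha_1/\gamma=\mu/\nu$ in lowest terms, so $\mu+\nu\ge3$. Let $[p,q]$ be a vote with $p$ first and $q$ in position $j$. A triple $g=(a_1,a_2,a_3)$ contributes $\mu$ votes $[\cdot,g]$ and $\nu$ votes $[g,\cdot]$, as follows.
\begin{itemize}
\item If $\nu\ge2$, it has $\mu$ votes $[a_1,g]$, one vote $[g,a_2]$, and $\nu-1$ votes $[g,a_3]$.
\item If $\nu=1$, it has $\mu-1$ votes $[a_1,g]$, one vote $[a_2,g]$, and one vote $[g,a_3]$.
\end{itemize}
Let $e(g)=0$. The target of an element is the nonzero total that it receives from the votes of any one triple containing it. By coprimality, a sublist meets the target of $g$ exactly when it contains all or none of the votes of $g$. This gives Property 3.

Let $\rho'=\gamma/\alpha_1$, so $0<\rho'\le\rho$. Give price $1/4$ to the elements placed in position $j$, price $1+\rho'/4$ to the triples, and price $1+\rho'+\rho'^2/4$ to the elements placed first. These prices are below $\pi^*$ and satisfy Property 1. Property 2 holds with $h=r(\mu+\nu)$.

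\emph{Case 3: neither of the above.} Then $\alpha=(1,0,\dots,0,-1,\dots,-1)$. Since $\alpha$ is wild, it has at least two negative entries, and $\pi^*=7/3$. A triple contributes one vote with $a_1$ first and $a_2,a_3$ in the last two positions. On $A_1,A_2,A_3$, take the targets $1,-1,-1$ and the prices $2,\frac12,\frac12$. All three properties hold with $h=r$.
\qed\end{proof}

\begin{lemma}\label{lem:flat}
If $\alpha_{b+2}=\alpha_{m-b}$, then an equivalent CPMSW instance with vector $\alpha$ can be built in polynomial time.
\end{lemma}

\begin{proof}
Start from Lemma~\ref{lem:gadget}. The set $Z$ consists of $Z_0$ and the following candidates.
\begin{itemize}
\item A candidate $u_2$ with price $3/4$ and target $0$.
\item If $\rho>0$, a candidate $u_1$ with price $1+\rho/2$ and target $0$.
\item For each $i$ with $\alpha_i<0$, a \emph{sink} $f_i$ with price $\pi^*$ and target $h|\alpha_i|$.
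\end{itemize}
All prices other than those of the sinks are below $\pi^*$. A vote is \emph{sealed} if each sink $f_i$ is in position $i$. Put $\Pi=\sum_{z\in Z}\pi_z$ and $\Gamma=\pi^*\sum_{\alpha_i<0}|\alpha_i|$.

\emph{A potential.} Define
\[
\lambda_1=\min_{i:\,d_i<d_1}\frac{\Pi(\alpha_2-\alpha_{i+1})}{d_1-d_i},\qquad
\lambda_2=1+\frac{\Gamma}{\alpha_1},\qquad \lambda=\max\{\lambda_1,\lambda_2\},
\]
and, for a vote $v$,
\[
\phi(v)=\lambda\bigl(v(x)-v(y)\bigr)+\sum_{z\in Z}\pi_z\bigl(v(z)-v(y)\bigr).
\]
If $y$ wins a profile, then the sum of $\phi$ over its votes is at most $0$. If that sum is also equal to $0$, then all of $Z$ ties with $y$.

Let $\psi(i)=\lambda d_i-\Pi\alpha_{i+1}$. Since $\lambda\ge\lambda_1$, some index $\ell\ge2$ minimizes $\psi$. If $\lambda=\lambda_1$, then index $1$ minimizes $\psi$ as well. As $\psi(b+2)=0$, we have $\psi(\ell)\le0$, and hence $\alpha_{\ell+1}\ge0$. Put $\phi_0=\psi(\ell)-\Gamma\le0$.

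A vote with $y$ in position $i+1$ and $x$ above $y$ has $\phi\ge\psi(i)-\Gamma\ge\phi_0$. Equality requires that sinks fill all negative positions and that no member of $Z$ has a positive position. Thus
\begin{equation}\label{eq:new}
\text{$x$ above $y$ in $v$ implies $\phi(v)\ge\phi_0$, with equality only if $v$ is $0$ on $Z_0\cup\{u_2\}$.}
\end{equation}

We use three sealed votes.
\begin{itemize}
\item The vote $v^*$ has $x,y$ in positions $\ell,\ell+1$. It has $\phi(v^*)=\phi_0$.
\item The vote $F$ has $x$ first. It has $\phi(F)=\lambda\alpha_1-\Gamma\ge\alpha_1$.
\item If $\lambda=\lambda_2$, let $R=F$, so that $\phi(R)=\alpha_1$. Otherwise let $R$ have $x$ first and $y$ second, so that $\phi(R)=\phi_0$.
\end{itemize}
A bar over a vote means that $x$ and $y$ are exchanged. Both $\bar R$ and $\bar v^*$ have $\phi\le0$.

\emph{The profile.} Let $K=h\alpha_1+1+\max_{z\in Z}e(z)$ and $k=K+h$. Let $J$ be a large integer, to be fixed below. Take the list $Q$, $K$ copies of $F$, $J$ copies each of $R$ and $\bar R$, and $k$ copies of $\bar v^*$. With $T=J(\alpha_1+R(y))+k(\alpha_\ell+\alpha_{\ell+1})$, we have
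\begin{equation}\label{eq:xy}
s(y)=T-k\alpha_{\ell+1},\qquad s(x)=T+K\alpha_1-k\alpha_\ell\ge T+K-h\alpha_1.
\end{equation}
The inequality uses $\alpha_\ell\le\alpha_1-1$. We will add votes that give $0$ to $x$ and $y$ and have $\phi<\alpha_1$, and then place the dummies, so that
\begin{equation}\label{eq:z}
s(z)=T+e(z)\quad(z\in Z),\qquad s(w)\le T-kH\quad(w\text{ a dummy}).
\end{equation}
By \eqref{eq:xy} and \eqref{eq:z}, the reported winner is then $x$.

\emph{Setting the scores of $Z$.} If $\rho>0$, the \emph{companion} of $u_1$ is $u_2$, and the companion of every member of $Z\setminus\{u_1,u_2\}$ is $u_1$. There are no other companions. An \emph{adjusting vote} for $z\in Z$ puts $z$ in some position $i$ with $\alpha_i\ne0$. If $\alpha_i>0$ and $z$ has a companion, it also puts the companion last.

Such a vote has $\phi<\alpha_1$. This is clear if $\alpha_i<0$, and also if $z$ has no companion, since then $\pi_z<1$. For $z=u_1$ we have $\phi\le\alpha_1(1+\rho/2-3\rho/4)$. In the remaining case,
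\[
\phi\le\alpha_1\bigl(\pi^*-\rho(1+\rho/2)\bigr)=\alpha_1(1-\rho^2/6).
\]

Process the members of $Z$ one at a time, ending with $u_1$ and then $u_2$. For each $z$, first use fewer than $\alpha_1$ adjusting votes to make $s(z)\equiv T+e(z)\pmod{\alpha_1}$. This is possible because the entries have greatest common divisor $1$. Then add adjusting votes with $z$ first until $s(z)=T+e(z)$. Processing $z$ affects no member of $Z$ that was processed earlier.

To justify the second step and count the votes, write $B$ for any polynomially bounded quantity that does not depend on $J$. We have $J\alpha_1\le T\le2J\alpha_1+B$. Before the second step, $s(z)\le B$. So $s(z)\le T+e(z)$ once $J$ exceeds a polynomial bound. A candidate other than $u_1,u_2$ starts at $-2J\rho\alpha_1-B$ or more, and hence needs at most $2(1+\rho)J+B$ votes. A companion that was placed last $j$ times needs at most $2J+\rho j+B$ votes. In total,
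\[
n\le O\bigl(b(1+\rho)^3\bigr)J+B.
\]

\emph{Placing the dummies.} Go through the votes in turn, always giving the better free positions to the dummies with lower current totals. By induction, the totals of any two dummies differ by at most $H$.

Let $\Sigma=\sum_i\alpha_i$. Once $J$ exceeds a polynomial bound, all scores in $Z\cup\{x,y\}$ are nonnegative, so the dummies receive at most $n\Sigma$ together. If $\Sigma>0$, then $\rho\le b+1$ and $\Sigma\le(b+1)\alpha_1$. So, whatever the sign of $\Sigma$, we have $n\Sigma\le O(b^5)J\alpha_1+B$. There are at least $b^6/2$ dummies, and $b$ exceeds a large constant. Hence each dummy has at most $J\alpha_1/2+B$ points. A polynomially large $J$ therefore gives \eqref{eq:z}.

\emph{Correctness.} Given a perfect matching, take the $h$ votes of $Q$ supplied by Lemma~\ref{lem:gadget} and $K$ copies of $F$. Replace all of them by $v^*$. Every member of $Z\cup\{x,y\}$ finishes with exactly $T$, and no dummy exceeds $T$. So $y$ wins.

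Conversely, suppose that replacing a set $M$ of at most $k$ votes elects $y$. By \eqref{eq:xy}, \eqref{eq:z} and Property 2, the sum of $\phi$ over the reported profile is
\begin{align*}
\Phi&=\lambda(K\alpha_1-kd_\ell)+\Pi k\alpha_{\ell+1}+h\alpha_1+h\Gamma\\
&=k(\alpha_1-\phi_0)+K(\phi(F)-\alpha_1).
\end{align*}
At most $K$ reported votes have $\phi>\alpha_1$, and these are copies of $F$. Every reported vote with $\phi\ge\alpha_1$ is a copy of $F$ or lies in $Q$. Since $\alpha_1>\phi_0$, it follows that
\[
\sum_{v\in M}(\phi(v)-\phi_0)\le\Phi,
\]
with equality only if $M$ consists of copies of $F$ and votes of $Q$. By \eqref{eq:new}, the sum of $\phi$ over the new profile is at least $0$. As $y$ wins, this sum is $0$, and all these inequalities are tight.

So all of $Z$ ties with $y$, and the new votes give $0$ to $Z_0\cup\{u_2\}$. The removed votes also give $0$ to $u_2$, so the common score is $T$. Copies of $F$ give $0$ to $Z_0$. Hence the removed votes of $Q$ give exactly $e(z)$ to every $z\in Z_0$, and Property 3 yields a perfect matching.
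\qed\end{proof}

Together with Theorem~\ref{thm:fl}, these lemmas give the classification.

\begin{theorem}\label{thm:main}
Fix a polynomially bounded scoring rule, and let $W$ be the set of lengths $m$ for which $\alpha^m$ is wild.
\begin{enumerate}
\item If $W$ is finite, then CPM, CPMW, CPMS and CPMSW are in \Pc.
\item If $W$ is polynomially dense, then CPMSW is \NP-complete.
\item If $W$ is infinite and CPMSW is in \Pc, then $\NP\subseteq\ioP$.
\end{enumerate}
Thus, assuming $\NP\not\subseteq\ioP$, all four problems are in \Pc{} if and only if $W$ is finite.
\end{theorem}

\begin{proof}
Part 1 follows from Proposition~\ref{prop:dmn}, Theorem~\ref{thm:fl}, and the algorithm for a bounded number of candidates.

For Part 2, given a 3DM instance, find the least $m\in W$ with $m\ge N^{12}$. Both $m$ and $H$ are polynomial in $N$. Apply Lemma~\ref{lem:steep} or Lemma~\ref{lem:flat}.

For Part 3, take any language in \NP. For some integer $\kappa$, its inputs of any large length $j$ reduce to 3DM instances with $N\le j^\kappa$. On an input of length $j$, look for $m\in W$ with $j^{12\kappa}\le m<(j+1)^{12\kappa}$. If there is one, apply the appropriate lemma and the algorithm for CPMSW. Otherwise reject. This takes polynomial time, and it is correct on infinitely many lengths because $W$ is infinite.
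\qed\end{proof}

\begin{corollary}\label{cor:pure}
Fix a pure scoring rule with a bounded number of distinct entries. All four problems are in \Pc{} if, for all large $m$, either $\alpha^m_1=\alpha^m_2$ or the vector is equivalent to plurality or first-last. Otherwise CPMSW is \NP-complete.
\end{corollary}

\begin{proof}
The set of entries is eventually fixed, so after scaling the rule is polynomially bounded. For large $m$ we have $\delta=0$, and then \eqref{eq:dmn} means $\alpha_1=\alpha_2$. The multiplicity of each entry is nondecreasing in $m$. So the vectors are eventually all tame or eventually all wild, and Theorem~\ref{thm:main} applies.
\qed\end{proof}

\subsection{Rules with Balanced Top Positions}

If the actual winner is not prescribed, we may choose the strongest challenger of $x$. This allows a weaker hypothesis than \eqref{eq:dmn}, which is the case $t=1$ of the next theorem.

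\begin{theorem}\label{thm:balanced}
Suppose that for all large $m$ there is an index $t\le(m+1)/3$ with $d_t=\delta$ and
\[
\alpha_i+\alpha_{m+1-i}\le2\alpha_{t+1}\qquad\text{for all } i<t.
\]
Then CPM and CPMS are in \Pc.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:dmn} handles coalitions of size one. Let $|M|\ge2$. We claim that $M$ is a coalition of possible manipulators if and only if some $y\ne x$ with score $s_M(y)-|M|\delta$ beats $x$ with score $s_M(x)$. Necessity holds because $x$ has lead at least $\delta$ over $y$ in every new vote.

For sufficiency, we may take $y$ to be the candidate that beats all of $\mathcal C\setminus\{x,y\}$ under $s_M$. Choose three disjoint lists $G_1,G_2,G_3$, each of $t-1$ candidates other than $x,y$. Let $v_{pq}$ be a vote with $x,y$ in positions $t,t+1$, the $i$th member of $G_p$ in position $i$, and the $i$th member of $G_q$ in position $m+1-i$.

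Split $M$ into pairs and at most one triple. Each pair votes $v_{12},v_{21}$, and the triple votes $v_{12},v_{23},v_{31}$. Every candidate other than $x$ receives at most $|M|\alpha_{t+1}$ from these votes, and $y$ receives exactly this amount. So $y$ wins, which proves the claim.

The claim decides CPM. For CPMS, try every $y$ and every size $h$ with $2\le h\le\min\{k,n\}$. It suffices to test the $h$ votes in which $x$ has the largest lead over $y$.
\qed\end{proof}

\begin{corollary}
For the rule $(m,m-2,m-3,\dots,0)$, CPM and CPMS are in \Pc, while CPMSW is \NP-complete.
\end{corollary}

\begin{proof}
For $m\ge6$, the vector is wild and satisfies the hypothesis of Theorem~\ref{thm:balanced} with $t=2$.
\qed\end{proof}

\subsection{Rules with Few Distinct Scores}

The next algorithm adapts the dynamic program for manipulation in~\cite{HS}. The recovery of votes from counts also appears in~\cite{Davies}.

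\begin{theorem}\label{thm:few}
If every vector of a scoring rule has at most $D$ distinct entries, for a constant $D$, then CPM and CPMW are in \Pc.
\end{theorem}

\begin{proof}
The \emph{type} of a new vote $v$ is the pair $(v(x),v(y))$. There are at most $D^2$ types, and a type determines the multiset of entries left for the other candidates. Enumerate the number $c_\tau$ of new votes of each type $\tau$, with total $|M|$. This fixes the final scores of $x$ and $y$, and we require that $y$ beats $x$.

Each other candidate must now take exactly $c_\tau$ entries from the votes of type $\tau$, for every $\tau$, and still be beaten by $y$. Together, these candidates must use each available entry exactly as often as it occurs. Process the candidates in turn, recording for each type and value how many occurrences have been used. There are at most $(nm+1)^{D^3}$ states, and at most $(n+1)^{D^3}$ choices for each candidate.

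Any such allocation comes from actual votes. For each type, distribute the occurrences of each value among the free positions with that value, $c_\tau$ to each position. This gives a $c_\tau$-regular bipartite multigraph between candidates and positions. By K\H{o}nig's theorem it splits into $c_\tau$ perfect matchings, which are the required votes.
\qed\end{proof}

\subsection{The Dowdall Rule and Other Convex Rules}

Finally, we show that even a given pair of suspects can be hard to check. Permutation Sum was used for Borda manipulation in~\cite{Davies,BNW}, and setting scores by rotated votes is a standard device. The additional tasks here are to find an almost arithmetic stretch of the vector and to exclude all other coalitions and winners.

\begin{theorem}\label{thm:convex}
Suppose that $d_1\ge d_2\ge\dots\ge d_{m-2}>d_{m-1}$ for all large $m$, and that $d_1/d_{m-2}\le m^{O(1)}$. Then CPM and CPMW are \NP-complete for $|M|=2$, and CPMS and CPMSW are \NP-complete for $k=2$.
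\end{theorem}

\begin{proof}
Take a Permutation Sum instance with $N$ large, and let $m=N^3$. Note that $\delta=d_{m-1}$ and that all other gaps are positive.

\emph{A window.} There is an index $a$ with $N+3\le a\le m-N-2$ and $d_{a+1}\le(1+\frac1{2N})d_{a+N}$. Otherwise, $N^2-2$ disjoint runs of $N$ gaps would give $d_1/d_{m-2}>(1+\frac1{2N})^{N^2-2}$, which is exponential in $N$. Call the positions $a+1,\dots,a+N$ the \emph{window}. Let $\beta_1<\dots<\beta_N$ be their scores. Then
\[
0\le\beta_p+\beta_q-2\beta_1-(p+q-2)\,d_{a+N}<d_{a+N}\qquad(1\le p,q\le N).
\]
Consequently,
\begin{equation}\label{eq:window}
p+q<p'+q'\quad\text{implies}\quad\beta_p+\beta_q<\beta_{p'}+\beta_{q'}.
\end{equation}

\emph{The election.} The candidates are $x,y,z_1,\dots,z_{m-2}$, and $z_{a+1},\dots,z_{a+N}$ are the \emph{window candidates}. Define
\[
\capa(x)=2\alpha_{m-1},\quad\capa(y)=2\alpha_m,\quad\capa(z_{a+i})=\max\{\beta_p+\beta_q:p+q=X_i\},
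\]
and $\capa(z_j)=2\alpha_j$ for all other $j$. The set $M$ consists of two voters, both reporting $x\succ z_1\succ\dots\succ z_{m-2}\succ y$.

The other votes come in blocks. Given $u\ne z_1$ and $i<m$, take a cyclic order in which $z_1$ immediately precedes $u$. Choose it so that $y$ and the window candidates directly follow $x$, interrupted at most by $z_1$. The block consists of all $m$ rotations, with $z_1$ and $u$ exchanged in the rotation that has $z_1$ in position $i$. Relative to an equal share, it moves $d_i$ points from $z_1$ to $u$. In each of its votes, $y$ and the window candidates are above $x$ or at most $N+2$ places below $x$. By convexity, the lead of $x$ over them is at most $\alpha_1-\alpha_{N+3}$. This is less than the corresponding lead in the votes of $M$.

Each number $2\alpha_1-\capa(u)$ is a sum of at most $2m$ gaps. So $O(m^2)$ blocks give, for some $T$,
\[
s_M(u)=T-\capa(u)\quad(u\ne z_1),\qquad s_M(z_1)\le T-\capa(z_1).
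\]
Then $s(y)=T$, $s(x)=T+2(H-\delta)$, and $s(z_j)\le T+2(\alpha_2-\alpha_{m-2})<s(x)$. The reported winner is $x$.

\emph{Only $M$ and $y$ can succeed.} Suppose that at most two replacements, all ranking $x$ above $u$, elect $u$. Each replacement reduces $s(x)-s(u)$ by at most $H-\delta$. A candidate $z_j$ outside the window has $s(z_j)\le T-2d_j<T$, so it cannot be $u$.

If $u$ is $y$ or a window candidate, the two votes of $M$ have the strictly largest leads of $x$ over $u$. So the final score of $x$ minus that of $u$ is at least
\[
s_M(x)-s_M(u)+2\delta=\capa(u)-2\alpha_m.
\]
This is positive for window candidates, so $u=y$. For $y$ it is zero, so the bound is tight. Hence the coalition is $M$, and both new votes have lead $\delta$. They therefore end with $x\succ y$, and both $x$ and $y$ finish with $T$. Thus all four problems have the same answer on this election.

\emph{Correctness.} Suppose that $\sigma,\tau$ solve the instance. In both new votes, put each $z_j$ outside the window in position $j$, and put $x,y$ last. Give $z_{a+i}$ the scores $\beta_{\sigma(i)}$ and $\beta_{\tau(i)}$. No candidate exceeds $T$, so $y$ wins.

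Conversely, if $y$ wins, then each $z_j$ with $j>1$ receives at most $\capa(z_j)$ from the new votes. By induction from $j=m-2$ down to $j=a+N+1$, candidate $z_j$ is in position $j$ in both votes. So the window candidates lie in the first $a+N$ positions. Moving them into the window, in the same relative order, does not increase their scores. This gives permutations $\sigma,\tau$ with $\beta_{\sigma(i)}+\beta_{\tau(i)}\le\capa(z_{a+i})$. By \eqref{eq:window}, $\sigma(i)+\tau(i)\le X_i$ for all $i$. Both sides sum to $N(N+1)$, so equality holds throughout.
\qed\end{proof}

The Dowdall rule has $d_i=1/(i(i+1))$, and the rule $(m-2,\dots,1,0,0)$ has gaps $1,\dots,1,0$. Both satisfy the hypothesis.

\begin{corollary}
For the Dowdall rule and for the rule $(m-2,\dots,1,0,0)$, all four problems are \NP-complete, even for coalitions of two voters.
\end{corollary}

\section{Conclusion}\label{sec:con}

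We have determined, assuming $\NP\not\subseteq\ioP$, the polynomially bounded scoring rules for which all four detection problems are tractable. Up to finitely many lengths, their vectors are those found by Dey, Misra and Narahari together with the first-last vector. We have also shown that testing a given coalition is \NP-complete for some scoring rules, already for two voters.

Several questions remain. CPM, CPMW and CPMS each have tractable cases outside this class, and we do not have a full classification for any of them. The two open entries of Table~\ref{tab} are natural starting points. Theorem~\ref{thm:main} also does not cover exponentially large scores, because its reductions use a number of votes that grows with the range of the vector.

\end{document}
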